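\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\RHT}{\mathrm{RHT}}
\newcommand{\LHT}{\mathrm{LHT}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\title{An adaptable Hotelling test for unequal covariances and dependent coordinates under a second-moment condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Aue, Paul, Peng and Wang proved a functional central limit theorem for the ridge-regularized two-sample Hotelling statistic. Their model has independent sub-Gaussian components, a common bounded covariance matrix, and dimension proportional to sample size. We prove a functional central limit theorem for a leave-two-out version of the statistic, under the null hypothesis and under local alternatives, without these assumptions. The only distributional requirement is that the squares of the standardized one-dimensional projections be uniformly integrable. We also assume that the two sample sizes are comparable, that the ridge parameter is at least of order $\tr\Sigma/n$, where $\Sigma$ is the average covariance matrix and $n$ the total sample size, and that the corresponding effective dimension diverges. The theorem calibrates the maximum of the statistic over a range of ridge parameters. The original test can have size tending to one when the covariances differ. In the original model, with any fixed entry law of finite variance, the two standardized processes are asymptotically equivalent under the null hypothesis.
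\end{abstract}

\section{Introduction}

We consider testing the equality of two mean vectors when the dimension $p$ is large and the two distributions are otherwise unrelated. Hotelling's $T^2$ is undefined when $p$ exceeds the total sample size $n$. One remedy is to drop the inverse sample covariance matrix \cite{BS,CQ}. The resulting tests can be calibrated under unequal covariances \cite{CQ,WX}, but their weights make no use of the dependence between variables. Another remedy is ridge regularization, introduced for one sample in \cite{CPPW}.

Li, Aue, Paul, Peng and Wang \cite{LAPPW} developed the two-sample regularized Hotelling (RHT) test. Their main result is the weak convergence of the standardized statistic as a process in the ridge parameter (Theorems 3.1 and 5.1; we use the numbering of the arXiv version). It justifies an adaptable test that maximizes over several ridge parameters. The observations are a common bounded linear transformation of i.i.d.\ sub-Gaussian variables with zero third moment, and $p/n$ has a positive finite limit. Weaker moment conditions and unequal covariances are left there as open directions.

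Li, Aue and Paul \cite{LAP}, building on \cite{PZ}, obtained normal limits under four moments, for general linear hypotheses and analytic shrinkage. They keep the independent components, the common bounded covariance and the proportional regime. Robinson and Latimer \cite{RL} optimize the shrinkage in a sub-Gaussian model of the same kind. For the unregularized one-sample statistic with i.i.d.\ entries, Li, Pan and Zhou \cite{LPZ} need only tails of order $o(x^{-5/2})$, and they show that finite variance does not suffice for skewed entries. Feng, Zhou and Wang \cite{FZW} allow heavy tails and pervasive factors in a one-sample spatial-median test, under elliptical symmetry. Covariance-weighted tests under unequal covariances are studied by Wang \cite{W1,W2}. In particular, \cite{W2} gives rotation tests for Gaussian samples and sign-change tests in a factor model for paired differences.

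Our main contribution is a functional central limit theorem that needs neither independent components, nor symmetry, nor equal covariances. It concerns a leave-two-out version of the RHT statistic, which uses the whole sample and has a closed form. The distributional assumption is uniform integrability of squared standardized projections. Quadratic forms in an observation need not concentrate. The covariance matrices may have unbounded norms, and $p/n$ may tend to zero or infinity. We do require comparable sample sizes, a ridge parameter at least of order $\tr\Sigma/n$, and a diverging effective dimension. Under the same conditions we obtain the local power and a valid adaptable test.

We also relate the new statistic to the original one. Some modification is necessary, since the RHT test can have size tending to one for two Gaussian samples of equal size. In the model of \cite{LAPPW}, however, the two standardized processes are asymptotically equivalent under the null hypothesis. The process limit of \cite{LAPPW} therefore holds for every fixed entry law with finite variance.

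The weights in the statistic are those of Chen and Qin \cite{CQ}. Leaving observations out of the weighting matrix was used for diagonal weights in \cite{PA,FS}. With a full ridge inverse, the weighting matrix cannot be replaced by a deterministic one in the proportional regime. We treat its dependence on the data through an exact expansion of resolvent differences into paths, which can be bounded using second moments alone. The proof also borrows the small-ball method \cite{KM}, the characteristic function form of Stein's method \cite{T}, a discrete analogue of the Skorohod isometry \cite{Last}, and the counting argument for quasi-random graphs \cite{CGW}.

Section~\ref{sec:test} defines the statistic and gives its local power. Section~\ref{sec:adapt} states the process limit, and Section~\ref{sec:calib} calibrates the adaptable test. Section~\ref{sec:IC} returns to the original statistic. Section~\ref{sec:disc} is a discussion. Proofs are in Section~\ref{sec:proofs}, and general tools are in the Appendix.

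\section{Leave-two-out regularized Hotelling's $T^2$ test}\label{sec:test}

\subsection{The two-sample statistic}

Let $X_1,\dots,X_n$ be independent vectors in $\mathbb R^p$. Partition $[n]=\{1,\dots,n\}$ into sets $I_1,I_2$ of sizes $n_1,n_2$. For $a=1,2$, the $X_i$ with $i\in I_a$ have a common law with mean $\mu_a$ and covariance $\Sigma_a$. The dimension and both laws may depend on $n$. Put
\[
\mu=\mu_1-\mu_2,\qquad Y_i=X_i-\E X_i,\qquad \Sigma=(\Sigma_1+\Sigma_2)/2,\qquad N=n-2 .
\]
The null hypothesis is $H_0\colon\mu=0$. For nonempty $J\subset[n]$, let $\bar X_J$ be the average of $(X_j)_{j\in J}$, and let
\[
S_J=\frac1N\sum_{j\in J}(X_j-\bar X_J)(X_j-\bar X_J)^T,\qquad R_J(\lambda)=(S_J+\lambda I)^{-1}.
\]
The subscripts $-i$ and $-ij$ stand for $[n]\setminus\{i\}$ and $[n]\setminus\{i,j\}$. The subscript $[n]$ is omitted.

The pooled within-sample covariance matrix is $S_w=S_{I_1}+S_{I_2}$. Write $\delta=(n_1n_2/n)^{1/2}(\bar X_{I_1}-\bar X_{I_2})$ and $\hat\tau_k=n^{-1}\tr[\{S_w(S_w+\lambda I)^{-1}\}^k]$. In this notation, the statistics of \cite{LAPPW} are
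\begin{equation}\label{eq:T}
\RHT(\lambda)=\delta^T(S_w+\lambda I)^{-1}\delta,\qquad
T_{n,p}(\lambda)=\frac{\sqrt n\,(1-\hat\tau_1)^2}{\{2(\hat\tau_2-\hat\tau_1^2)\}^{1/2}}
\Big\{\frac{\RHT(\lambda)}n-\frac{\hat\tau_1}{1-\hat\tau_1}\Big\}.
\end{equation}
This centering fails under unequal covariances, even in a balanced design.

\begin{proposition}\label{prop:fail}
Let both populations be Gaussian, with $\mu=0$, $\Sigma_1=I$ and $\Sigma_2=\sigma^2I$ for a fixed positive $\sigma\ne1$. If $n_1=n_2$ and $p/n\to\gamma\in(0,\infty)$, then $T_{n,p}(\lambda)\to\infty$ in probability for every $\lambda>0$.
\end{proposition}

For $i\neq j$ define
\[
k_{ij}(\lambda)=(X_i-\bar X_{-ij})^TR_{-ij}(\lambda)(X_j-\bar X_{-ij}),\qquad
c_{ij}=\frac1n\begin{cases}n_2/(n_1-1),&i,j\in I_1,\\ n_1/(n_2-1),&i,j\in I_2,\\-1,&\text{otherwise.}\end{cases}
\]
Note that $\sum_{j\ne i}c_{ij}=0$ for each $i$. The leave-two-out Hotelling statistic, its covariance estimator and its standardized version are
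\[
\LHT(\lambda)=\sum_{i\ne j}c_{ij}k_{ij}(\lambda),\quad
\hat V(\lambda,\lambda')=2\sum_{i\ne j}c_{ij}^2k_{ij}(\lambda)k_{ij}(\lambda'),\quad
L_n(\lambda)=\frac{\LHT(\lambda)}{\hat V(\lambda,\lambda)^{1/2}} .
\]
A standardized process is set to zero if its denominator vanishes somewhere in the range considered. One matrix inversion gives all the $k_{ij}$. Indeed, if $P=P(\lambda)$ has entries $P_{ij}=n^{-1}+N^{-1}(X_i-\bar X)^TR(\lambda)(X_j-\bar X)$, then \eqref{eq:woodbury} below yields
\begin{equation}\label{eq:closed}
k_{ij}+1=\frac{NP_{ij}}{(1-P_{ii})(1-P_{jj})-P_{ij}^2}.
\end{equation}

Let $\lambda_n>0$ be a deterministic scale for the ridge parameter. We assume the following as $n\to\infty$.
\begin{itemize}
\item[\textbf{C1}] \emph{Sample sizes:} $\min(n_1,n_2)\ge\kappa_0n$ for a constant $\kappa_0>0$.
\item[\textbf{C2}] \emph{Projections:} the family $\{(v^TY_i)^2\colon n\ge1,\ i\le n,\ v^T\Sigma v\le1\}$ is uniformly integrable.
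\item[\textbf{C3}] \emph{Regularization:} $\tr\Sigma\le C_0n\lambda_n$ for a constant $C_0$, and
\[
d_n=\tr\{\Sigma^2(\Sigma+\lambda_nI)^{-2}\}\to\infty .
\]
\end{itemize}

\begin{remark}\label{rem:C2}
Condition \textbf{C2} holds if the standardized projections have bounded moments of some order above two. It also holds if $Y_i=\Sigma_a^{1/2}\zeta_i$, where $\zeta_i$ has i.i.d.\ entries from a fixed law with mean zero and variance one. To see this, split each entry into a bounded centered part and a centered part of small variance. Projections of the first part have bounded fourth moments, and projections of the second are small in $L^2$. By Lemma~\ref{lem:UI}, one may further multiply $Y_i$ by an independent scalar with a fixed law and unit second moment. This includes multivariate $t$ laws with any fixed number of degrees of freedom above two.

The condition cannot simply be omitted. Multiplying centered Gaussian observations by independent variables $n\cdot\mathrm{Bernoulli}(n^{-2})$ preserves the covariances, but makes all observations zero with probability tending to one.
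\end{remark}

\begin{remark}
If $\lambda_n\asymp\tr\Sigma/n$ and $\Sigma$ has eigenvalues $s_k$, then $d_n\asymp\sum_k\min(1,ns_k/\tr\Sigma)^2$. Thus \textbf{C3} holds if $\Sigma$ has bounded condition number, $p\to\infty$ and $p=o(n^2)$. It still holds after adding a bounded number of spikes of size $O(\tr\Sigma)$. No limiting spectral distribution is needed.
\end{remark}

\subsection{Asymptotic power}

We consider the following local alternatives, which include $H_0$.
\begin{itemize}
\item[\textbf{LA}] $n\,\mu^T(\Sigma+\lambda_nI)^{-1}\mu=O(d_n^{1/2})$.
\end{itemize}
Fix $\cT=[t_0,t_1]\subset(0,\infty)$. With $\Sigma_*=(n_2\Sigma_1+n_1\Sigma_2)/n$, define
\[
V_n(\lambda,\lambda')=2\,\E\tr\{\Sigma_*R(\lambda)\Sigma_*R(\lambda')\},\quad
b_n(\lambda)=\frac{n_1n_2}{n}\mu^T\E R(\lambda)\,\mu,\quad
m_n(\lambda)=\frac{b_n(\lambda)}{V_n(\lambda,\lambda)^{1/2}} .
\]
Let $\Phi$ be the standard normal distribution function, and let $\xi_\alpha=\Phi^{-1}(1-\alpha)$ for $\alpha\in(0,1)$.

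\begin{theorem}\label{thm:power}
Under \textbf{C1}--\textbf{C3} and \textbf{LA}, uniformly in $t\in\cT$,
\[
\Pp\{L_n(t\lambda_n)>\xi_\alpha\}-\Phi\{-\xi_\alpha+m_n(t\lambda_n)\}\to0 ,
\]
and $m_n(t\lambda_n)\asymp n\,d_n^{-1/2}\mu^T(\Sigma+\lambda_nI)^{-1}\mu$.
\end{theorem}

\section{Adaptable LHT}\label{sec:adapt}

The best ridge parameter depends on the unknown direction of $\mu$. Following \cite{LAPPW}, we therefore maximize the standardized statistic over a set of ridge parameters. This requires the joint behavior of the statistics, which is our main result. Let $Z_n$ be a centered continuous Gaussian process on $\cT$ with covariance
\[
\Gamma_n(t,t')=\frac{V_n(t\lambda_n,t'\lambda_n)}{\{V_n(t\lambda_n,t\lambda_n)V_n(t'\lambda_n,t'\lambda_n)\}^{1/2}} .
\]

\begin{theorem}\label{thm:main}
Assume \textbf{C1}--\textbf{C3} and \textbf{LA}. Then the processes
\[
\big(L_n(t\lambda_n)\colon t\in\cT\big)\qquad\text{and}\qquad\big(Z_n(t)+m_n(t\lambda_n)\colon t\in\cT\big)
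\]
are tight in $C(\cT)$, and the bounded Lipschitz distance between their laws tends to zero. Moreover, uniformly in $t,t'\in\cT$, we have $V_n(t\lambda_n,t'\lambda_n)\asymp d_n$ and
\[
\hat V(t\lambda_n,t'\lambda_n)/V_n(t\lambda_n,t'\lambda_n)\to1\quad\text{in probability.}
\]
\end{theorem}

In particular, under $H_0$ the process converges weakly to a centered Gaussian process whenever $\Gamma_n$ converges.

\section{Calibration of the Type I error probability}\label{sec:calib}

Let $\hat\cT\subset\cT$ be a nonempty compact set, which may depend on the data. Let $\varepsilon_{ij}$, $i\ne j$, be independent standard normal variables, independent of the data, and put
\[
Z_n^*(t)=\sqrt2\,\hat V(t\lambda_n,t\lambda_n)^{-1/2}\sum_{i\ne j}\varepsilon_{ij}c_{ij}k_{ij}(t\lambda_n).
\]
Let $\hat\xi$ be the $(1-\alpha)$-quantile of $\max_{\hat\cT}Z_n^*$, given the data. The adaptable test rejects when $\max_{t\in\hat\cT}L_n(t\lambda_n)>\hat\xi$.

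\begin{theorem}\label{thm:calib}
Assume \textbf{C1}--\textbf{C3} and \textbf{LA}. Suppose that the Hausdorff distance between $\hat\cT$ and some deterministic compact sets $\cT_n\subset\cT$ tends to zero in probability. Let $\xi_{n,\alpha}$ be the $(1-\alpha)$-quantile of $\max_{\cT_n}Z_n$. Then the rejection probability equals
\[
\Pp\Big[\max_{t\in\cT_n}\{Z_n(t)+m_n(t\lambda_n)\}>\xi_{n,\alpha}\Big]+o(1).
\]
Under $H_0$ it tends to $\alpha$.
\end{theorem}

\begin{remark}
The scale can be estimated. Take $\lambda_n=n^{-2}\tr(n_1\Sigma_1+n_2\Sigma_2)$, so that \textbf{C3} reduces to $d_n\to\infty$, and put $\hat\lambda=n^{-1}\tr S_w$. The variables $\|Y_i\|^2/\tr\Sigma$ are convex combinations of those in \textbf{C2}. The law of large numbers in Lemma~\ref{lem:UI} then gives $\hat\lambda/\lambda_n\to1$ in probability, since the sample means contribute only $O(\tr\Sigma/n)$ to $\tr S_w$ in expectation. Hence the theorem covers maximization over $\lambda\in\hat\lambda\,\cT_0$ for any fixed nonempty compact $\cT_0\subset(0,\infty)$.
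\end{remark}

\section{The original statistic under finite variance}\label{sec:IC}

Consider the model of \cite{LAPPW} with only two moments.
\begin{itemize}
\item[\textbf{IC}] $Y_i=\Sigma^{1/2}\zeta_i$, where all entries of the $\zeta_i$ are i.i.d.\ from a fixed law with mean zero and variance one. Moreover, $\|\Sigma\|=O(1)$, $n_1/n\to\kappa\in(0,1)$ and $p/n\to\gamma\in(0,\infty)$. The spectral distribution of $\Sigma$ converges weakly to a law other than the point mass at zero.
\end{itemize}
Then \textbf{C1}--\textbf{C3} hold with $\lambda_n=1$ and $d_n\asymp n$. Let $\theta(\lambda)$ be the limit in probability of $\hat\tau_1/(1-\hat\tau_1)$, and put
\[
v(\lambda,\lambda')=\{1+\theta(\lambda)\}\{1+\theta(\lambda')\}\frac{\lambda'\theta(\lambda')-\lambda\theta(\lambda)}{\lambda'-\lambda},
\]
extended to the diagonal by continuity. In the notation of \cite{LAPPW}, $\theta=\gamma\Theta_1$ and $v(\lambda,\lambda)=\gamma\Theta_2$.

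\begin{theorem}\label{thm:IC}
Under \textbf{IC} and $H_0$, $V_n/(2n)\to v$ uniformly on $\cT^2$, and
\[
\sup_{\lambda\in\cT}|T_{n,p}(\lambda)-L_n(\lambda)|\to0\quad\text{in probability.}
\]
Both processes converge weakly in $C(\cT)$ to the centered Gaussian process with covariance $v(\lambda,\lambda')/\{v(\lambda,\lambda)v(\lambda',\lambda')\}^{1/2}$.
\end{theorem}

\begin{remark}
Under the assumptions of Theorem 2.1 of \cite{LAPPW}, the two tests also have the same local power. The proof of that theorem shows that $\sqrt n\,\mu^T(S_w+\lambda I)^{-1}\mu\to q(\lambda,\gamma)$ in probability, and that $\mu^T(S_w+\lambda I)^{-1}\delta=O_P(1)$. Since $S=S_w+\delta\delta^T/N$, the bounded variables $\sqrt n\,\mu^TR\mu$ have the same limit. The shift changes $S$ by a matrix of rank at most two, and hence changes $V_n$ by $O(1)$. Thus $m_n(\lambda)\to\kappa(1-\kappa)q(\lambda,\gamma)/(2\gamma\Theta_2)^{1/2}$, which is the drift found there.
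\end{remark}

\section{Discussion}\label{sec:disc}

Removing $X_i$ and $X_j$ from the ridge inverse makes the leading part of $k_{ij}$ exactly centered in each of them. No spectral equation is then needed to center or scale the statistic. This is why equal covariances and concentration of quadratic forms can be dispensed with.

The results are asymptotic and come without a rate. They do not cover bounded effective dimension, ridge parameters of smaller order than $\tr\Sigma/n$, or severely unbalanced samples. We have not studied the finite-sample accuracy of the calibration.

\section{Proofs of the main results}\label{sec:proofs}

In Sections~\ref{sec:norm}--\ref{sec:assemble} we assume \textbf{C1}--\textbf{C3} and \textbf{LA}, and $n$ is large. The positive constants $c,C$ do not depend on $n$. We write $d=d_n$.

\subsection{Normalization}\label{sec:norm}

Let $\Omega=\Sigma(\Sigma+\lambda_nI)^{-1}$ and $\Lambda=I-\Omega$. Replace $X_i$ by $(\Sigma+\lambda_nI)^{-1/2}(X_i-\mu_2)$, and replace the ridge term $t\lambda_nI$ by $t\Lambda$. This leaves $k_{ij}$, $P$, $V_n$ and $b_n$ unchanged. We keep the same symbols for the transformed quantities and use $t$ as the argument, so that $R_J(t)=(S_J+t\Lambda)^{-1}$. Now
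\begin{equation}\label{eq:norm}
\Sigma_1+\Sigma_2=2\Omega\preceq2I,\qquad d=\|\Omega\|_F^2\le\tr(\Lambda^{-1}\Omega)\le C_0n,\qquad\|\mu\|^2\le C\sqrt d/n .
\end{equation}
We let $t$ range over $\cD=\{t\in\mathbb C\colon\operatorname{Re}t>t_0/2,\ |t|<2t_1\}$. For $f$ analytic on $\cD$, Cauchy's formula gives
\begin{equation}\label{eq:cauchy}
\sup_{\cT}(|f|+|f'|)\le C\int_{\cD}|f|,
\end{equation}
where the integral is with respect to area. Since $\Lambda^{-1}=I+\Lambda^{-1}\Omega$, we always have
\begin{equation}\label{eq:crude}
\|R_J(t)\|\le Cn .
\end{equation}

To handle the centering, we add a coordinate. Put
\[
z_i=\binom{X_i}{1},\qquad y_i=\binom{Y_i}{0},\qquad\nu_i=z_i-y_i=\binom{\mu\,1_{\{i\in I_1\}}}{1},\qquad\tilde\mu=\binom\mu0,
\]
\[
A_J(t)=\diag(t\Lambda,0)+\frac1N\sum_{j\in J}z_jz_j^T,\qquad B_J=A_J(t)^{-1}.
\]
By block inversion, the upper left block of $B_J$ is $R_J$, and
\[
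z_i^TB_Jz_j=(X_i-\bar X_J)^TR_J(X_j-\bar X_J)+N/|J| .
\]
Hence $k_{ij}+1=z_i^TB_{-ij}z_j$ and $P_{ij}=N^{-1}z_i^TBz_j$. If $P_e$ is the principal submatrix of $P$ on $e=\{i,j\}$, the Woodbury identity gives
\begin{equation}\label{eq:woodbury}
(I_2-P_e)^{-1}=I_2+N^{-1}(z_i,z_j)^TB_{-ij}(z_i,z_j).
\end{equation}

\begin{lemma}\label{lem:good}
There is $c_0>0$ such that $\Pp\{A_J(1)\succeq c_0I\}\ge1-e^{-cn}$ for every $J$ containing at least half of each sample.
\end{lemma}

\begin{proof}
For $\epsilon\le1/4$, let $\mathcal W$ be the set of unit vectors $w=(v^T,s)^T$ with $v^T\Lambda v\le\epsilon$. Unit vectors outside $\mathcal W$ satisfy $w^TA_J(1)w\ge\epsilon$. For $w\in\mathcal W$, $i\in I_1$ and $j\in I_2$,
\[
\E(w^Tz_i)^2+\E(w^Tz_j)^2=2v^T\Omega v+(s+v^T\mu)^2+s^2\ge\tfrac32-2\|\mu\|\ge1 .
\]
By \textbf{C2} there is $M_0$, independent of $\epsilon$, such that $\psi(x)=\min(x^2,M_0)$ satisfies $\E\psi(w^Tz_i)+\E\psi(w^Tz_j)\ge1/2$. So $N^{-1}\sum_{j\in J}\E\psi(w^Tz_j)\ge\kappa_0/4$. Put
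\[
\Xi=\sup_{w\in\mathcal W}\frac1N\sum_{j\in J}\{\E\psi(w^Tz_j)-\psi(w^Tz_j)\}.
\]
With independent random signs $\sigma_j$, symmetrization and contraction give
\[
\E\Xi\le\frac{C\sqrt{M_0}}{N}\Big(\sqrt\epsilon\,\E\Big\|\sum_{j\in J}\sigma_j\Lambda^{-1/2}Y_j\Big\|+\E\Big\|\sum_{j\in J}\sigma_j\nu_j\Big\|\Big)\le C\sqrt{M_0}(\sqrt\epsilon+n^{-1/2}),
\]
by \eqref{eq:norm}. Choose $\epsilon$ so that this is at most $\kappa_0/16$. Changing one observation changes $\Xi$ by at most $M_0/N$, so $\Pp(\Xi>\kappa_0/8)\le e^{-cn}$. Take $c_0=\min(\epsilon,\kappa_0/8)$.
\end{proof}

Call $J$ \emph{good} if $A_J(1)\succeq c_0I$. Supersets of good sets are good. The Hermitian part of $A_J(t)$ dominates $cA_J(1)$, so $\|A_J(1)^{1/2}B_JA_J(1)^{1/2}\|\le C$. Also $\sum_{k\in J}z_kz_k^T\preceq NA_J(1)$. For good $J$, $t\in\cD$ and complex $\alpha_k$, it follows that
\begin{equation}\label{eq:good}
\|B_J\|\le C,\qquad\Big\|B_J\sum_{k\in J}\alpha_kz_k\Big\|\le C\sqrt n\Big(\sum_{k\in J}|\alpha_k|^2\Big)^{1/2}.
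\end{equation}
Every set $J$ used below omits a bounded number of indices.

\subsection{Differences of the resolvent}

For a function $G$ of sets and disjoint sets $J,K$, write
\[
\Delta_KG(J)=\sum_{K'\subset K}(-1)^{|K\setminus K'|}G(J\cup K').
\]
We abbreviate $\Delta_{\{k\}}$ and $\Delta_{\{k,l\}}$ to $\Delta_k$ and $\Delta_{kl}$, and $J\cup\{k\}$ to $J\cup k$. If $|K|=r$, then
\begin{equation}\label{eq:path}
\Delta_KB_J=\Big(\frac{-1}N\Big)^r\sum_{\pi}B_{J_r}z_{k_r}z_{k_r}^TB_{J_{r-1}}\cdots B_{J_1}z_{k_1}z_{k_1}^TB_J .
\end{equation}
Here $\pi=(k_1,\dots,k_r)$ runs over the orderings of $K$, and $J_s=J\cup\{k_1,\dots,k_s\}$. To prove this, insert $B_{J\cup K'}=B_J-N^{-1}\sum_{k\in K'}B_{J\cup K'}z_kz_k^TB_J$ into the definition. For $r\ge1$ this gives
\[
\Delta_KB_J=-\frac1N\sum_{k\in K}(\Delta_{K\setminus k}B_{J\cup k})z_kz_k^TB_J,
\]
and \eqref{eq:path} follows by induction.

A statement made \emph{given a good $J$} refers to the conditional law given $(X_j)_{j\in J}$. It is uniform over the indices involved, over $t$, and over all values of $(X_j)_{j\in J}$ for which $J$ is good. The conditional expectation and $L^2$ norm are written $\E^J$ and $\|\cdot\|_J$. A family is called \emph{square-UI} if its squared moduli are uniformly integrable. The symbol $x_i$ denotes either $y_i$ or $z_i$. For distinct $i,j\notin J$, an \emph{edge} between $i$ and $j$ is a variable
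\[
H_{ij}=d^{-1/2}x_i^TB_Jx_j .
\]
For $k\notin J$, put $w_k(J)=(1+z_k^TB_Jz_k/N)^{-1}$. Then $B_{J\cup k}z_k=w_k(J)B_Jz_k$. Also $|w_k(J)|\le1$, because $\operatorname{Re}z_k^TB_Jz_k\ge0$.

\begin{lemma}\label{lem:path}
Let $J$, $K$ and $\{i,j\}$ be disjoint, with $i\neq j$ and $|K|=r\le4$. Using \eqref{eq:path}, write
\[
n^{r/2}d^{-1/2}x_i^T(\Delta_KB_J)x_j=\sum_\pi g_\pi .
\]
Given a good $J$, the following hold.
\begin{itemize}
\item[(a)] The $g_\pi$ are square-UI. This remains true if $d^{-1/2}x_j$ is replaced by a deterministic unit vector.
\item[(b)] $g_\pi=(-\sqrt{nd}/N)^r\,H_{ik_r}H_{k_rk_{r-1}}\cdots H_{k_1j}\prod_{k\in K}w_k(J)+o_P(1)$ for $r\ge1$. The first factor is bounded.
\end{itemize}
\end{lemma}

\begin{proof}
Let $M$ be the sum of $\diag(\Omega,0)$ and the two matrices $\nu_k\nu_k^T$, one from each sample. Then $\|M\|\le C$ and $\|M\|_F^2\le Cd$. Put $|v|_M=\|M^{1/2}v\|$. Applying \textbf{C2} to real and imaginary parts shows that
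\begin{equation}\label{eq:UI}
\{x_k^Tv\colon v\in\mathbb C^{p+1},\ |v|_M\le1\}\quad\text{is square-UI.}
\end{equation}

(a) We have $g_\pi=x_i^Tv_r$, where
\[
v_0=d^{-1/2}B_Jx_j,\qquad v_s=-\frac{\sqrt n}{N}B_{J_s}z_{k_s}\,(z_{k_s}^Tv_{s-1}).
\]
Let $f_m^T$ be the rows of $M^{1/2}B_J$. Then $|v_0|_M^2=d^{-1}\sum_m|x_j^Tf_m|^2$, and
\[
\sum_m|f_m|_M^2=\|M^{1/2}B_JM^{1/2}\|_F^2\le\|B_J\|^2\|M\|_F^2\le Cd .
\]
So $|v_0|_M$ is square-UI, by \eqref{eq:UI} and Lemma~\ref{lem:UI}(a). In the deterministic case, $|v_0|_M\le C$.

Since $k_s\in J_s$, \eqref{eq:good} gives $|v_s|_M\le C|z_{k_s}^Tv_{s-1}|$. The vector $v_{s-1}$ does not depend on $X_{k_s}$, and $v_r$ does not depend on $X_i$. Repeated use of \eqref{eq:UI} and Lemma~\ref{lem:UI}(b) proves the claim.

(b) Substitute $B_{J_s}z_{k_s}=w_{k_s}(J_{s-1})B_{J_{s-1}}z_{k_s}$ for each $s$. This leaves $r+1$ factors $d^{-1/2}x_a^TB_{J'}x_b$, with $J\subset J'\subset J\cup K$ and $a,b\notin J'$. By (a), each is $O_P(1)$ and changes by $O_P(n^{-1/2})$ when an element of $K$ is removed from $J'$. Moreover,
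\[
|w_k(J'\cup l)-w_k(J')|\le N^{-2}|z_k^TB_{J'}z_l|^2=O_P(d/n^2).
\]
So every set $J'$ may be replaced by $J$.
\end{proof}

The next lemma shows that a product has small mean if one of its edges is the only factor linking two observations.

\begin{lemma}\label{lem:edge}
Given a good $J$, let $H_{ab}$ be an edge.
\begin{itemize}
\item[(a)] For square integrable $f$ and $f'$, $|\E^J\{H_{ab}f(X_a)f'(X_b)\}|\le Cd^{-1/2}\|f\|_J\|f'\|_J$.
\item[(b)] Let $Q$ be uniformly integrable, with $Q=H_{ab}UU'+o_P(1)$. Suppose that $U$ and $U'$ are $O_P(1)$, that $U$ does not depend on $X_b$, and that $U'$ does not depend on $X_a$. Then $\E^JQ\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\E x_ax_a^T\preceq CI$, we have $\|\E\{f(X_a)x_a\}\|\le C\|f\|_J$. This and \eqref{eq:good} prove (a).

For (b), let $\chi=1_{\{|U|\le m\}}1_{\{|U'|\le m\}}$. By uniform integrability, $\limsup_n\E^J\{|Q|(1-\chi)\}\to0$ as $m\to\infty$. For fixed $m$, $(Q-H_{ab}UU')\chi$ is uniformly integrable and $o_P(1)$, so its mean tends to zero. Finally, condition on all observations other than $X_a,X_b$ and apply (a). This gives $|\E^J(H_{ab}UU'\chi)|\le Cm^2d^{-1/2}\to0$.
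\end{proof}

\begin{lemma}\label{lem:trace}
For $t,t'\in\cT$, put $q_{ab}(J)=d^{-1}\tr\{\Sigma_aR_J(t)\Sigma_bR_J(t')\}$ and $\bar q_{ab}=\E q_{ab}([n])$. Then $\bar q_{ab}=O(1)$ and $\E|q_{ab}(J)-\bar q_{ab}|^2\to0$. Moreover,
\begin{equation}\label{eq:weights}
2\sum_{a,b}\ \sum_{i\in I_a,\,j\in I_b,\,i\ne j}c_{ij}^2\,\bar q_{ab}=V_n(t,t')/d+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Sets that are not good contribute $O(e^{-cn})$, by \eqref{eq:crude} and Lemma~\ref{lem:good}. For good $J$, $|q_{ab}(J)|\le C$. Also, \eqref{eq:path} with $r=1$ and \eqref{eq:good} give
\[
|\Delta_kq_{ab}(J)|\le Cd^{-1}n^{-1/2}\{|B_J(t)z_k|_M+|B_J(t')z_k|_M\}.
\]
The proof of Lemma~\ref{lem:path} shows that $\E^J|B_Jz_k|_M^2\le Cd$. Hence $\E|\Delta_kq_{ab}(J)|^2\le C/(nd)$. So $q_{ab}(J)-q_{ab}([n])\to0$ in $L^2$, and the Efron--Stein inequality gives $\operatorname{Var}q_{ab}([n])\le C/d$. For \eqref{eq:weights}, note that the sum of $c_{ij}^2$ over block $(a,b)$ is $(1-n_a/n)(1-n_b/n)+O(1/n)$.
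\end{proof}

\subsection{Asymptotic normality of the leading term}

For a pair $e=\{i,j\}$ disjoint from $J$, put $a_e=2c_{ij}=O(1/n)$ and $h_e(J)=d^{-1/2}Y_i^TR_J(t)Y_j$. For any $J$, define
\[
W(J)=\sum_{e\subset J}a_eh_e(J\setminus e),
\]
and write $W_n(t)=W([n])$. The variable $h_e(J)$ is \emph{centered in} each of $X_i$ and $X_j$, meaning that integrating out either one gives zero. By \eqref{eq:crude}, its second moment given the other observations is always at most $Cn^2$. So sets that are not good contribute $O(e^{-cn})$ to all expectations in this subsection. Lemma~\ref{lem:path} then gives
\begin{equation}\label{eq:dh}
\E|\Delta_Kh_e(J)|^2\le Cn^{-|K|},\qquad|K|\le4 .
\end{equation}

From the definitions,
\begin{equation}\label{eq:dWformula}
\Delta_KW(J)=\sum_{e\subset J\cup K}a_e\,\Delta_{K\setminus e}h_e(J\setminus e).
\end{equation}
Let $|K|\le2$, and group the terms by $e\cap K$. Within a group, $s=|e\cap J|$ is fixed and $|K\setminus e|=|K|-2+s$. By Lemma~\ref{lem:ibp}(b) and \eqref{eq:dh}, the second moment of a group is at most $C\sum_{r\le s}n^{s+r}n^{-2}n^{-(|K|-2+s+r)}$. Thus, uniformly in $t\in\cD$,
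\begin{equation}\label{eq:dW}
\E|\Delta_KW(J)|^2\le Cn^{-|K|},\qquad|K|\le2 .
\end{equation}

\begin{proposition}\label{prop:clt}
Fix finitely many points $t^{(m)}\in\cT$ and real numbers $\alpha_m$. Put $\sigma_n^2=d^{-1}\sum_{m,m'}\alpha_m\alpha_{m'}V_n(t^{(m)},t^{(m')})$. Then, for all real $\omega$,
\[
\varphi_n(\omega):=\E\exp\Big\{\ii\omega\sum_m\alpha_mW_n(t^{(m)})\Big\}=e^{-\omega^2\sigma_n^2/2}+o(1).
\]
\end{proposition}

\begin{proof}
Let $h_e$ and $W$ now denote the corresponding linear combinations. They are real, and they satisfy \eqref{eq:dh}--\eqref{eq:dW}. Put $F(J)=e^{\ii\omega W(J)}$. All estimates are uniform for bounded $\omega$.

\emph{Step 1: integration by parts.} For $e=\{i,j\}$, write $J=[n]\setminus e$ and $D_K=\Delta_KW(J)$. Lemma~\ref{lem:ibp}(a) gives
\[
\varphi_n'(\omega)=\ii\sum_ea_e\E\{h_e(J)\Delta_eF(J)\}.
\]
We have the identity
\begin{equation}\label{eq:dF}
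\Delta_eF(J)=F(J)\big\{(e^{\ii\omega D_i}-1)(e^{\ii\omega D_j}-1)+e^{\ii\omega(D_i+D_j)}(e^{\ii\omega D_e}-1)\big\}.
\end{equation}
Given the observations in $J$, $D_i$ depends only on $X_i$, and $D_j$ only on $X_j$. By Lemma~\ref{lem:edge}(a) and \eqref{eq:dW}, the first term in braces contributes $O(d^{-1/2}n^{-1})$ to $\E\{h_e\Delta_eF\}$.

The second term differs from $\ii\omega D_e$ by at most $C|D_e|\eta$, where $\eta=\min(1,|D_i|+|D_j|+|D_e|)\to0$ in probability. Lemma~\ref{lem:path}(a) gives $\E(h_e^2\eta^2)\to0$. Hence $\E(|h_eD_e|\eta)=o(1/n)$ by \eqref{eq:dW}. Since $\sum_e|a_e|=O(n)$, \eqref{eq:dWformula} yields
\begin{equation}\label{eq:double}
\varphi_n'(\omega)=-\omega\sum_{e,e'}a_ea_{e'}\mathcal E(e,e')+o(1),\qquad
\mathcal E(e,e')=\E\{F(J)h_e(J)\,\Delta_{e\setminus e'}h_{e'}(J\setminus e')\}.
\end{equation}

\emph{Step 2: the terms $e'=e$.} The conditional mean $\E^Jh_e(J)^2$ is a linear combination of the traces in Lemma~\ref{lem:trace}. Also $\E F(J)=\varphi_n(\omega)+o(1)$, by \eqref{eq:dW}. Hence
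\[
\sum_ea_e^2\mathcal E(e,e)=\sigma_n^2\varphi_n(\omega)+o(1).
\]

\emph{Step 3: the terms $e'\ne e$.} Let $K=e'\setminus e$ and $r=|K|\in\{1,2\}$. There are $O(n^{2+r})$ such pairs $(e,e')$. Their sum is therefore negligible once we show that
\begin{equation}\label{eq:goal}
\mathcal E(e,e')=o(n^{-r}).
\end{equation}
Put $J_0=J\setminus e'$ and $g=n^{r/2}\Delta_{e\setminus e'}h_{e'}(J_0)$. The variable $g$ is centered in $X_k$ for each $k\in K$. So Lemma~\ref{lem:ibp}(a) gives
\[
\mathcal E(e,e')=n^{-r/2}\,\E\{g\,\Delta_K(Fh_e)(J_0)\}.
\]
Suppress the argument $J_0$. If $r=1$, label the indices so that $e=\{i,j\}$ and $e'=\{i,k\}$. Then
\[
\Delta_k(Fh_e)=F(J)\Delta_kh_e+(\Delta_kF)h_e .
\]
If $r=2$ and $e'=\{k,l\}$, then
\[
\Delta_{kl}(Fh_e)=F(J)\Delta_{kl}h_e+(\Delta_kF)\Delta_lh_e+(\Delta_lF)\Delta_kh_e+(\Delta_{kl}F)\tilde h,
\]
where $\tilde h=h_e(J_0\cup k)+h_e(J_0\cup l)-h_e(J_0)$.

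Work given a good $J_0$. Write each of these six terms as $\beta G$, with the scale $\beta$ listed in the table. Terms with $\beta=0$ vanish and are discarded. The third column lists the paths of the factor involving $h_e$, in the sense of Lemma~\ref{lem:path}(b). The path of $g$ is $i\,j\,k$ when $r=1$. When $r=2$, its paths are $k\,i\,j\,l$ and $k\,j\,i\,l$. The last column refers to the first of these; for the second, exchange $i$ and $j$.
\begin{center}
\begin{tabular}{llll}
\hline
term&scale $\beta$&paths&chosen edge of $g$\\
\hline
$F(J)\Delta_kh_e$&$n^{-1/2}$&$i\,k\,j$&$\{i,j\}$\\
$(\Delta_kF)h_e$&$\|\Delta_kF\|_{J_0}$&$i\,j$&$\{j,k\}$\\
\hline
$F(J)\Delta_{kl}h_e$&$n^{-1}$&$i\,k\,l\,j$, \ $i\,l\,k\,j$&$\{i,j\}$\\
$(\Delta_kF)\Delta_lh_e$&$n^{-1/2}\|\Delta_kF\|_{J_0}$&$i\,l\,j$&$\{k,i\}$\\
$(\Delta_lF)\Delta_kh_e$&$n^{-1/2}\|\Delta_lF\|_{J_0}$&$i\,k\,j$&$\{j,l\}$\\
$(\Delta_{kl}F)\tilde h$&$\|\Delta_{kl}F\|_{J_0}$&$i\,j$&$\{k,i\}$\\
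\hline
\end{tabular}
\end{center}
In the last row we used $\tilde h=h_e(J_0)+o_P(1)$.

In every row $\E\beta\le Cn^{-r/2}$, by \eqref{eq:dW}. For the last row this uses \eqref{eq:dF} and conditional independence, which give
\[
\|\Delta_{kl}F\|_{J_0}\le C\big(\|\Delta_kW\|_{J_0}\|\Delta_lW\|_{J_0}+\|\Delta_{kl}W\|_{J_0}\big).
\]

Expand $g$ and $G$ into their finitely many summands, one for each point $t^{(m)}$ and each path. Each summand of $G$ is bounded in conditional $L^2$. In rows 1 and 3 this follows from $|F|=1$ and Lemma~\ref{lem:path}(a). In rows 2, 4 and 5 the two factors are conditionally independent. In row 6, the second moment of each summand of $\tilde h$ over $(X_i,X_j)$ is bounded for every value of $(X_k,X_l)$, because supersets of $J_0$ are good. Each summand of $g$ is square-UI. So each product $Q$ of a summand of $g$ and a summand of $G$ is uniformly integrable.

By Lemma~\ref{lem:path}(b), $Q$ equals, up to $o_P(1)$, a product of the following $O_P(1)$ factors: a bounded constant, the edges of the two paths, weights depending on one observation each, and a function of $(X_k)_{k\in K}$ coming from $F$. In each row, the chosen edge is the only one of these factors that depends on both of its endpoints. Lemma~\ref{lem:edge}(b) therefore gives $\E^{J_0}(gG)\to0$, uniformly over good $J_0$. Together with $\E\beta\le Cn^{-r/2}$, this proves \eqref{eq:goal}.

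We have shown that $\varphi_n'(\omega)=-\omega\sigma_n^2\varphi_n(\omega)+o(1)$ uniformly on bounded sets. Since $\sigma_n^2=O(1)$ and $\varphi_n(0)=1$, integration completes the proof.
\end{proof}

\subsection{The centering and the drift}

Let $\cG_i$ be the event that $[n]\setminus\{i,j\}$ is good for all $j\ne i$. It is independent of $X_i$. Put $\cG=\bigcap_i\cG_i$. By Lemma~\ref{lem:good}, $\Pp(\cG)\to1$.

\begin{proposition}\label{prop:drift}
$\sup_{t\in\cT}|\LHT(t)-\sqrt d\,W_n(t)-b_n(t)|=o_P(\sqrt d)$.
\end{proposition}

\begin{proof}
By \eqref{eq:cauchy}, it suffices to show that the difference, multiplied by $1_{\cG}$, is $o(\sqrt d)$ in $L^1$ uniformly in $t\in\cD$. Since the $c_{ij}$ are symmetric and sum to zero,
\[
\LHT-\sqrt d\,W_n=\sum_i(2y_i+\nu_i)^T\sum_{j\ne i}c_{ij}B_{-ij}\nu_j .
\]
Let $\beta_i=n_2/n$ for $i\in I_1$ and $\beta_i=-n_1/n$ for $i\in I_2$. Then $\sum_{j\ne i}c_{ij}\nu_j=\beta_i\tilde\mu$ and $\sum_i\beta_i\nu_i=(n_1n_2/n)\tilde\mu$. Now use
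\[
B_{-ij}=B_{-i}+N^{-1}B_{-i}z_jz_j^TB_{-ij},\qquad B_{-i}=B+N^{-1}Bz_iz_i^TB_{-i}.
\]
With $\rho_i=N^{-1}B_{-i}\sum_{j\ne i}c_{ij}(z_j^TB_{-ij}\nu_j)z_j$, we obtain
\begin{align*}
\LHT-\sqrt d\,W_n={}&\sum_i(2y_i+\nu_i)^T\rho_i+\frac1N\tilde\mu^TB\sum_i\beta_i(z_i^TB_{-i}\nu_i)z_i\\
&+2\sum_i\beta_iY_i^TR_{-i}\mu+\frac{n_1n_2}n\mu^TR\mu .
\end{align*}

By \eqref{eq:good}, $\E(1_{\cG_i}\|\rho_i\|^2)\le Cn^{-1}\sum_jc_{ij}^2\le Cn^{-2}$. Since $1_{\cG_i}\rho_i$ is independent of $X_i$, the first term is $O(1)$ in $L^1$ on $\cG$. By \eqref{eq:good} again, the second term is $O(\|\mu\|)$ in $L^1$ on $\cG$.

Lemma~\ref{lem:path}(a) and \eqref{eq:crude} give $\E|Y_i^T(\Delta_KR_J)\mu|^2\le Cn^{-|K|}\|\mu\|^2$ for $|K|\le1$. By Lemma~\ref{lem:ibp}(b) with $s=1$, the third term has second moment at most $Cn\|\mu\|^2\le C\sqrt d$.

The fourth term has mean $b_n$. Suppose $\mu\ne0$, and put $\eta_k=z_k^TB_{-k}\tilde\mu/\|\mu\|$. Given a good $[n]\setminus\{k\}$, the $\eta_k$ are square-UI, and
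\[
|\mu^T(R-R_{-k})\mu|=N^{-1}|\tilde\mu^TBz_k|\,|z_k^TB_{-k}\tilde\mu|\le Cn^{-1}\|\mu\|^2|\eta_k|\min(|\eta_k|,\sqrt n).
\]
Here we used $|w_k|\le1$ and \eqref{eq:good}. Uniform integrability shows that $|\eta_k|^2\min(|\eta_k|^2/n,1)$ has conditional mean $o(1)$. The Efron--Stein inequality and \eqref{eq:crude} then give $\operatorname{Var}(\mu^TR\mu)=o(\|\mu\|^4)$. So the fourth term has standard deviation $o(n\|\mu\|^2)=o(\sqrt d)$.
\end{proof}

\subsection{Consistency of the covariance estimator}

\begin{proposition}\label{prop:var}
Fix $t,t'\in\cT$ and $a,b\in\{1,2\}$. The average of $d^{-1}k_{ij}(t)k_{ij}(t')$ over $i\in I_a$, $j\in I_b$, $i\ne j$, equals $\bar q_{ab}+o_P(1)$. Moreover, $\sup_{\cT^2}|\hat V-V_n|=o_P(d)$.
\end{proposition}

\begin{proof}
We have $k_{ij}-Y_i^TR_{-ij}Y_j=y_i^TB_{-ij}\nu_j+\nu_i^TB_{-ij}z_j-1$, which has bounded second moment on $\cG$. Since $d\to\infty$, it suffices to treat the average of $h_eh_e'$. Here the prime indicates the parameter $t'$, and both factors are evaluated at $[n]\setminus e$.

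Fix $\ell$. This average is the mean of the averages over all collections of $\ell$ disjoint pairs of the given type. These smaller averages have a common law. So it suffices to bound the $L^1$ distance of one of them from $\bar q_{ab}$.

Let $J$ be the complement of its $2\ell$ indices. By \eqref{eq:dh}, replacing each $[n]\setminus e$ by $J$ costs $o(1)$ in $L^1$. Given a good $J$, the $\ell$ products are then i.i.d.\ and uniformly integrable, with mean $q_{ab}(J)$. The uniform integrability does not depend on $\ell$. Let $n\to\infty$ and then $\ell\to\infty$. Lemmas~\ref{lem:trace} and~\ref{lem:UI}(c) give the first claim.

By \eqref{eq:weights}, $\hat V-V_n=o_P(d)$ pointwise. Since $\E(1_{\cG}|k_{ij}(t)|^2)\le Cd$ on $\cD$, \eqref{eq:cauchy} gives
\begin{equation}\label{eq:lip}
d^{-1}\sum_{i\ne j}c_{ij}^2\sup_{\cT}\big(|k_{ij}|^2+|\partial_tk_{ij}|^2\big)=O_P(1).
\end{equation}
So $\hat V/d$ has Lipschitz constant $O_P(1)$. By \eqref{eq:crude} and \eqref{eq:good}, $V_n/d$ is analytic and uniformly bounded on $\cD^2$, and hence uniformly Lipschitz on $\cT^2$. The convergence is therefore uniform.
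\end{proof}

\subsection{Proofs of Theorems~\ref{thm:power}, \ref{thm:main} and~\ref{thm:calib}}\label{sec:assemble}

By \eqref{eq:norm}, $\E S\preceq N^{-1}\sum_i\E X_iX_i^T\preceq CI$. Operator convexity of the inverse gives $\E R(t)\succeq cI$ on $\cT$. Also $\E R(t)\preceq CI$, by \eqref{eq:crude}, \eqref{eq:good} and Lemma~\ref{lem:good}. Hence $b_n\asymp n\|\mu\|^2$. Since $R(t)\succeq R(t_1)$ and $\Sigma_*\succeq2\kappa_0\Omega$, Jensen's inequality gives
\[
Cd\ge V_n(t,t')\ge V_n(t_1,t_1)\ge2\|\Sigma_*^{1/2}\E R(t_1)\Sigma_*^{1/2}\|_F^2\ge cd .
\]
This proves the stated orders of $V_n$ and $m_n$, and shows that $\Gamma_n\ge c$. With Proposition~\ref{prop:var}, it also proves the consistency of $\hat V$.

By analyticity, $m_n$ and $\Gamma_n$ have uniformly bounded derivatives up to order two. In particular, $\E\{Z_n(t)-Z_n(t')\}^2\le C|t-t'|^2$. By Kolmogorov's criterion, the $Z_n$ have continuous versions and are tight. The $W_n$ are tight by \eqref{eq:cauchy} and \eqref{eq:dW} with $K=\emptyset$.

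Every subsequence has a further subsequence along which $V_n/d$ converges uniformly and $m_n\to m$ uniformly. Along it, $\Gamma_n\to\Gamma$, and $Z_n$ converges weakly to a Gaussian process $Z$ with covariance $\Gamma$. Propositions~\ref{prop:clt}--\ref{prop:var} show that $L_n$ converges weakly to $Z+m$. This proves Theorem~\ref{thm:main}, and Theorem~\ref{thm:power} follows.

For Theorem~\ref{thm:calib}, pass to a further subsequence along which $\cT_n\to\cT_\infty$ in Hausdorff distance. The conditional covariance of $Z_n^*$ converges to $\Gamma$ in probability. By \eqref{eq:lip}, its increments have conditional variance at most $O_P(1)|t-t'|^2$. So the conditional law of $\max_{\hat\cT}Z_n^*$ converges in probability to the law of $\max_{\cT_\infty}Z$.

Write $Z(t)=\Gamma(t,t_0)Z(t_0)+Z^\perp(t)$, with $Z^\perp$ independent of $Z(t_0)$. Since $\Gamma\ge c$, both $\max_{\cT_\infty}Z$ and $\max_{\cT_\infty}(Z+m)$ are, given $Z^\perp$, increasing bijections of $\mathbb R$ applied to $Z(t_0)$. Their distribution functions are therefore continuous and strictly increasing. Hence $\hat\xi$ and $\xi_{n,\alpha}$ converge to the $(1-\alpha)$-quantile of $\max_{\cT_\infty}Z$. Since $\max_{\hat\cT}L_n$ converges weakly to $\max_{\cT_\infty}(Z+m)$, the theorem follows. \qed

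\subsection{Proof of Theorem~\ref{thm:IC}}

We return to the original coordinates, with $\lambda_n=1$ and both means zero. Let $u$ be the unit vector with $\delta=\sum_iu_iX_i$, constant on each sample. Put
\[
U=u^TPu,\qquad\tau=n^{-1}\tr P,\qquad\tau_2=n^{-1}\tr P^2 .
\]
Since $S=S_w+\delta\delta^T/N$, the Sherman--Morrison formula and interlacing give
\begin{equation}\label{eq:U}
\RHT=NU/(1-U),\qquad\hat\tau_1=\tau+O(1/n),\qquad\hat\tau_2=\tau_2+O(1/n).
\end{equation}
The matrix $P$ is normal. Its eigenvalues are $1$, zeros, and $s/(s+\lambda)$ for the nonzero eigenvalues $s$ of $S$. So $\|P\|\le1$ on $\cD$.

\emph{Entries of $P$.} Fix $\lambda\in\cT$ and put $\theta_n=N^{-1}\tr(\Sigma R)\in[0,C]$. The splitting in Remark~\ref{rem:C2} gives $\E|\zeta_i^TQ\zeta_i-\tr Q|=o(n)$, uniformly over deterministic $Q$ of bounded norm. Also $R-R_{-ij}$ has bounded rank and norm. Hence $N^{-1}Y_i^TR_{-ij}Y_i=\theta_n+o_P(1)$. By \eqref{eq:good}, $z_i^TB_{-ij}z_i-Y_i^TR_{-ij}Y_i=O_P(1)$ and $k_{ij}=O_P(\sqrt n)$. Thus \eqref{eq:woodbury} gives
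\[
I_2-P_e=(1+\theta_n)^{-1}I_2+o_P(1).
\]
By exchangeability and boundedness, $1-\tau=(1+\theta_n)^{-1}+o_P(1)$. Now use \eqref{eq:closed}, the bounds $0\le\det(I_2-P_e)\le1$, and the uniform integrability of $1_{\cG}k_{ij}^2/n$. They give
\begin{equation}\label{eq:entries}
\sum_i(P_{ii}-\tau)^2=o_P(n),\qquad\sum_{i\ne j}\{P_{ij}-(1-\tau)^2k_{ij}/n\}^2=o_P(n).
\end{equation}
Let primes indicate the parameter $\lambda'$. By \eqref{eq:entries} and Proposition~\ref{prop:var},
\begin{equation}\label{eq:cov}
n^{-1}\tr(PP')-\tau\tau'=(1-\tau)^2(1-\tau')^2\,V_n(\lambda,\lambda')/(2n)+o_P(1).
\end{equation}
For $\lambda\ne\lambda'$, partial fractions give $n^{-1}\tr(PP')=(\lambda'\tau'-\lambda\tau)/(\lambda'-\lambda)$. By Silverstein's theorem and interlacing, $\tau$ converges in probability to a constant. This constant is below one because $\theta_n\le C$, and it equals $\theta/(1+\theta)$ by the definition of $\theta$. Substituting in \eqref{eq:cov} gives $V_n/(2n)\to v$ off the diagonal. The functions $V_n/n$ are uniformly Lipschitz, so the convergence is uniform on $\cT^2$.

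\emph{Random labels.} We use permutation moments, as in \cite{BW}. The observations are i.i.d., so we may draw the partition $(I_1,I_2)$ uniformly at random, independently of them. The arrays $P_{ij}$ and $k_{ij}$ do not depend on it. Write $\E_*$ for the expectation over the partition. For distinct $i,j,k,l$, the zero row sums of $(c_{ij})$ give
\[
\E_*c_{ij}c_{ik}=-\frac{\E_*c_{ij}^2}{n-2}=O(n^{-3}),\qquad\E_*c_{ij}c_{kl}=-\frac{2\,\E_*c_{ij}c_{ik}}{n-3}=O(n^{-4}).
\]
Likewise, the variables $u_i^2-1/n$ are $O(1/n)$ and sum to zero, so their mixed second moments are $O(n^{-3})$. For arrays $f_{ij}=f_{ji}$ and $f_i$ not depending on the partition, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:perm}
\E_*\Big|\sum_{i\ne j}c_{ij}f_{ij}+\sum_i(u_i^2-n^{-1})f_i\Big|^2\le\frac C{n^2}\Big(\sum_{i\ne j}|f_{ij}|^2+\sum_i|f_i|^2\Big).
\end{equation}

The difference $c_{ij}-u_iu_j$ is zero across samples and equals $u_i^2/(n_a-1)$ within sample $a$. Since $\|P\|\le1$, it follows that, on $\cD$,
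\[
U-\tau=\sum_{i\ne j}c_{ij}P_{ij}+\sum_i(u_i^2-n^{-1})(P_{ii}-\tau)+O(1/n).
\]
By \eqref{eq:perm}, $n\E|U-\tau|^2\le C$ on $\cD$. So $\sqrt n(U-\tau)$ is tight in $C(\cT)$, by \eqref{eq:cauchy}. For fixed $\lambda$, \eqref{eq:entries} and \eqref{eq:perm} give
\begin{equation}\label{eq:UL}
\sqrt n(U-\tau)=(1-\tau)^2\,\LHT/\sqrt n+o_P(1).
\end{equation}

The functions $\tau$ and $\tau_2$ are uniformly Lipschitz. By \eqref{eq:cov} and $\theta_n\le C$, both $1-\tau$ and $\tau_2-\tau^2$ are therefore bounded away from zero on $\cT$, with probability tending to one. So \eqref{eq:T} and \eqref{eq:U} give, uniformly on $\cT$,
\[
T_{n,p}=\frac{\sqrt n(U-\tau)}{\{2(\tau_2-\tau^2)\}^{1/2}}+o_P(1).
\]
Thus $T_{n,p}$ is tight. By \eqref{eq:cov} and \eqref{eq:UL}, $T_{n,p}(\lambda)-L_n(\lambda)\to0$ in probability for each $\lambda$. Since $L_n$ is also tight, this convergence is uniform. Theorem~\ref{thm:main} completes the proof. \qed

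\subsection{Proof of Proposition~\ref{prop:fail}}

We can write $S_w=N^{-1}\sum_{k\le N}\eta_k\eta_k^T$ with independent $\eta_k$, half of them $\mathcal N(0,\Sigma_1)$ and half $\mathcal N(0,\Sigma_2)$. They are independent of $\delta\sim\mathcal N(0,\Sigma)$. Put $\theta_a=N^{-1}\tr\{\Sigma_a(S_w+\lambda I)^{-1}\}$. Gaussian quadratic forms in matrices of bounded norm have variance $O(n)$. Apply this to $\delta$, and to each $\eta_k$ after removing it from $S_w$ by the Sherman--Morrison formula. We get
\[
\frac{\RHT}n=\frac{\theta_1+\theta_2}2+o_P(1),\qquad1-\hat\tau_1=\frac12\Big(\frac1{1+\theta_1}+\frac1{1+\theta_2}\Big)+o_P(1).
\]
Therefore
\[
\frac{\RHT}n-\frac{\hat\tau_1}{1-\hat\tau_1}=\frac{(\theta_1-\theta_2)^2}{2(2+\theta_1+\theta_2)}+o_P(1).
\]
Here $\theta_2=\sigma^2\theta_1$, and $(p/N)(p^{-1}\tr S_w+\lambda)^{-1}\le\theta_1\le p/(N\lambda)$. So this difference and $1-\hat\tau_1$ are bounded below by a positive constant, with probability tending to one. Since $0<\hat\tau_2-\hat\tau_1^2\le1$ almost surely, \eqref{eq:T} shows that $T_{n,p}\ge c\sqrt n$ with probability tending to one. \qed

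\appendix
\section{Appendix: technical tools}

\begin{lemma}\label{lem:UI}
(a) Convex combinations of members of a uniformly integrable family form a uniformly integrable family.

(b) If $U$ is square-UI, and $U'$ is square-UI conditionally on a $\sigma$-field for which $U$ is measurable, uniformly in the conditioning, then $UU'$ is square-UI.

(c) The average of $\ell$ independent members of a uniformly integrable family differs from its mean by $o(1)$ in $L^1$ as $\ell\to\infty$, uniformly over the members chosen.
\end{lemma}

\begin{proof}
Part (a) follows from the convexity of $x\mapsto(|x|-m)_+$. For (b), note that $|UU'|>m^2$ implies $|U|>m$ or $|U'|>m$, and take conditional expectations. For (c), truncate at a fixed level and bound the variance of the truncated average.
\end{proof}

In the next lemma, a set function $G(J)$ is square integrable. It depends only on $(X_j)_{j\in J}$ and on a fixed collection of further observations, whose indices lie outside all its arguments.

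\begin{lemma}\label{lem:ibp}
(a) If $U\in L^2$ is centered in $X_k$ for every $k\in K$, then
\[
\E\{U\,G(J\cup K)\}=\E\{U\,\Delta_KG(J)\}.
\]

(b) Let $s\le2$. For each $e\subset J$ with $|e|=s$, let $G_e$ be a set function on the subsets of $J\setminus e$ that is centered in $X_i$ for every $i\in e$. Then
\[
\E\Big|\sum_eG_e(J\setminus e)\Big|^2\le C\sum_{r=0}^sn^{s+r}\max_{e,K}\E\big|\Delta_KG_e\big(J\setminus(e\cup K)\big)\big|^2,
\]
where the maximum is over disjoint $e,K\subset J$ with $|e|=s$ and $|K|=r$.
\end{lemma}

\begin{proof}
For (a), every term of $\Delta_KG(J)$ other than $G(J\cup K)$ omits some $X_k$ with $k\in K$, so its product with $U$ has mean zero. For (b), put $J_0=J\setminus(e\cup e')$. Two applications of (a) give
\[
\E\{G_e(J\setminus e)\overline{G_{e'}(J\setminus e')}\}=\E\{\Delta_{e'\setminus e}G_e(J_0)\,\overline{\Delta_{e\setminus e'}G_{e'}(J_0)}\}.
\]
There are $O(n^{s+r})$ pairs with $|e\setminus e'|=r$. Apply the Cauchy--Schwarz inequality to each.
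\end{proof}

We also used the following standard results. The first three concern independent observations and can be found in \cite{BLM}.
\begin{itemize}
\item \emph{Efron--Stein inequality.} If $f_k$ does not depend on $X_k$, then $\operatorname{Var}f\le\sum_k\E|f-f_k|^2$.
\item \emph{Bounded differences.} If changing one of $n$ arguments changes $f$ by at most $b$, then $\Pp(f-\E f>x)\le\exp\{-2x^2/(nb^2)\}$ for $x>0$.
\item \emph{Symmetrization and contraction.} If $\psi$ is $b$-Lipschitz with $\psi(0)=0$, and the $\sigma_j$ are independent random signs, then
\[
\E\sup_{w\in\mathcal W}\sum_j\{\E\psi(w^Tz_j)-\psi(w^Tz_j)\}\le2b\,\E\sup_{w\in\mathcal W}\sum_j\sigma_jw^Tz_j .
\]
\item \emph{Silverstein's theorem} \cite{S}. Under \textbf{IC}, the spectral distribution of $n^{-1}\sum_iY_iY_i^T$ converges weakly, in probability, to a nonrandom law.
\end{itemize}

\end{document}
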